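\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Real}{\mathbb R}
\newcommand{\CalO}{\mathcal O}
\newcommand{\CalG}{\mathcal G}
\newcommand{\Bx}{\mathbf x}
\newcommand{\By}{\mathbf y}
\newcommand{\Bu}{\mathbf u}
\newcommand{\Bv}{\mathbf v}
\newcommand{\Bc}{\mathbf c}
\newcommand{\Be}{\mathbf e}
\newcommand{\BU}{\mathbf U}
\newcommand{\BZ}{\mathbf Z}
\newcommand{\Bphi}{\boldsymbol{\phi}}
\newcommand{\SG}{\mathbf X^{\rm SG}_l}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A Short Proof of Sparsity for the Hierarchical Expansion of Tensor Markov Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Tuo and Shahrampour build deep Gaussian processes from the hierarchical expansion of a tensor Markov Gaussian process on a $d$-dimensional sparse grid with $m$ points. Their main result has two parts: (1) the inverse Cholesky factor of the kernel matrix has $\CalO(m)$ non-zero entries and costs $\CalO(m)$ operations; (2) at any input, $\CalO([\log m]^{2d-1})$ features are non-zero. We give a self-contained proof of both parts in elementary linear algebra. A count of equations and unknowns produces a vector supported on at most $3^d$ grid points, and triangularity forces this vector to be a multiple of a column of the inverse factor. No orthogonality has to be verified, and no sparse grid combination formula is needed. The proof gives the bound $3^dm$ in (1) and the sharp exponent $d$ in (2).
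\end{abstract}

\section{Introduction}\label{sec:intro}

Deep Gaussian processes (DGPs) \citep{Damianou13} are flexible surrogates for stochastic simulators, but each layer calls for expensive operations with a kernel matrix. \citet{DTS21} showed that this cost drops when the layers are tensor Markov Gaussian processes (TMGPs) and the inducing points form a sparse grid listed from coarse to fine. In that setting the inverse Cholesky factor of the kernel matrix is sparse and can be built in linear time (their Theorem~1). Moreover, each input activates only poly-logarithmically many features (their Theorem~2).

The original proof has several stages. One-dimensional features are shown to be orthonormal in a reproducing kernel Hilbert space (RKHS), by a case analysis of their supports. Kronecker products extend this to full grids. The full grids are then merged by the signed combination formula of \citet{Plumlee14}, with the help of a product formula taken from \citet{DingZhang20}. Finally, the non-zero entries are summed over all the full grids.

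In this work, we find each column of the inverse factor directly on the sparse grid. Write the kernel matrix as $K=R^TR$, with $R$ upper triangular. Suppose that a vector $\Bc\neq0$ vanishes after position $i$, and that $K\Bc$ vanishes before position $i$. In the identity
\[
R\Bc=R^{-T}K\Bc,
\]
the left side vanishes after $i$ and the right side vanishes before $i$. Hence $\Bc$ is a multiple of column $i$ of $R^{-1}$. For a TMGP, such a vector can be supported on a grid point and its nearest coarser neighbors, because a homogeneous system with fewer equations than unknowns has a non-zero solution. Both theorems follow from this observation.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:induced} recalls the induced approximation. Section~\ref{sec:method} states the theorems, gives examples and compares the proofs. Section~\ref{sec:conclusion} concludes. The complete proofs, which rely on none of the cited results, are in the Appendix.

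\section{Literature Review}\label{sec:literature}

The related work falls into two groups. The first constructs locally supported bases for Markov kernels, in the tradition of the L\'evy--Ciesielski construction of Brownian motion. \citet{TT10} do this for Gauss--Markov processes with one time parameter, and deduce the Cholesky factorizations of the covariance matrix and its inverse. \citet{DTS20} give an explicit tensor basis under a Sturm--Liouville hypothesis. They count $\binom{l+d-1}{d}$ active functions at level $l$, and our last step is the same count. Their functions vanish on the boundary of the cube, so in general they differ from the Cholesky features studied here. \citet{Zhao26} give closed-form features for the one-dimensional Laplace kernel and use them in additive models.

The three-point cancellation in our Lemma~\ref{lem:local} belongs to this group. It is also the first step of \citet{DTS21}, and we prove it again below. Obtaining compact support from an underdetermined linear system is the idea behind kernel packets \citep{Chen22}. For the Brownian bridge, the resulting coefficients form the classical hierarchical surplus stencil \citep{BG04}.

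The second group concerns triangular structure for general kernels. The observation in Section~\ref{sec:intro} is a matrix form of the uniqueness of Gram--Schmidt orthogonalization. It is familiar from the Newton basis of \citet{MS09}, whose members vanish at all earlier nodes; \citet{AEI23} study that basis for product kernels on full grids. \citet{HP21} show that inversion of suitably triangular matrices commutes with restriction to downward closed index sets, and \citet{Hojlund26} apply this framework to Gaussian processes (GPs). The link between zeros of Cholesky factors and conditional independence is set out by \citet{JK20}.

The ingredients of our proof are therefore known. Our contribution is to apply the triangular characterization directly to a product stencil on the sparse grid, which makes the intermediate constructions unnecessary.

\section{Induced Approximation of GPs}\label{sec:induced}

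Let $\CalG$ be a zero-mean GP with kernel $k$. Let $\BU$ be an ordered finite set of inducing points for which $k(\BU,\BU)$ is positive definite. Write $k(\BU,\BU)=R^TR$, where the Cholesky factor $R$ is upper triangular with positive diagonal. The induced approximation of $\CalG$ is the kriging predictor
\[
k(\Bx,\BU)\,k(\BU,\BU)^{-1}\CalG(\BU)=\Bphi^T(\Bx)\BZ,
\qquad
\Bphi^T(\Bx)=k(\Bx,\BU)R^{-1},\quad \BZ=R^{-T}\CalG(\BU).
\]
The entries of $\BZ$ are independent standard Gaussians. When such approximations are composed to form a DGP, the features $\Bphi$ serve as activations and $\BZ$ as weights. The cost of a layer thus depends on the sparsity of $R^{-1}$ and of $\Bphi(\Bx)$.

\section{Methodology}\label{sec:method}

\subsection{Tensor Markov GPs}

For $j=1,\dots,d$, let $I_j\supseteq(0,1)$ be an interval, and let $p_j,q_j$ be positive functions on $I_j$ with $p_j/q_j$ strictly increasing. We consider the tensor Markov kernel
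\begin{equation}\label{eq:kernel}
k(\Bx,\By)=\prod_{j=1}^dk_j(x_j,y_j),\qquad
k_j(x,y)=p_j(\min\{x,y\})\,q_j(\max\{x,y\})
\end{equation}
on $I=I_1\times\cdots\times I_d$. This is the class treated in Theorems 1 and 2 of \citet{DTS21}, who handle sums of such kernels one summand at a time. We do not need $p_j$ or $q_j$ to be continuous.

The kernel matrix of \eqref{eq:kernel} at distinct points is positive definite. Indeed, it is the Gram matrix in $L^2(\Real^d)$ of the functions
\[
\mathbf t\mapsto\prod_{j=1}^d q_j(x_j)\,\mathbf 1\{0<t_j<p_j(x_j)/q_j(x_j)\}.
\]
These are linearly independent, being distinct tensor products of linearly independent step functions.

\subsection{Hierarchical Expansion}

Let $D$ be the set of dyadic rationals in $(0,1)$. A point $u=i2^{-\ell}\in D$ with $i$ odd has \emph{level} $\lambda(u)=\ell$. A point $\Bu\in D^d$ has \emph{level vector} $(\lambda(u_1),\dots,\lambda(u_d))$ and \emph{total level} $\lambda(\Bu)=\sum_j\lambda(u_j)$. The level-$l$ sparse grid is
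\[
\SG=\{\Bu\in D^d:\lambda(\Bu)\le l+d-1\},\qquad m_l=|\SG|.
\]
We list its points by non-decreasing total level, with ties broken in any way, and we index vectors and matrices by these points. Let $R_l$ be the Cholesky factor of $K=k(\SG,\SG)$. The \emph{hierarchical features} $\phi_{\Bu}$ are the entries of
\[
\Bphi^T(\Bx)=k(\Bx,\SG)R_l^{-1}.
\]

As in \citet{DTS21}, constants in $\CalO(\cdot)$ may depend on $d$. An operation is an arithmetic step, a comparison, a square root, an array access, or an evaluation of some $p_j$ or $q_j$. Sparse matrices and vectors are returned as lists of entries.

\begin{theorem}\label{thm:factor}
Every column of $R_l^{-1}$ has at most $3^d$ non-zero entries, so the matrix has at most $3^dm_l$. Computing $R_l^{-1}$ takes $\CalO(m_l)$ operations.
\end{theorem}

\begin{theorem}\label{thm:features}
For every $\Bx\in I$, the vector $\Bphi(\Bx)$ has at most
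\[
\binom{l+d-1}{d}\le[\log_2(m_l+1)]^d
\]
non-zero entries. Locating and evaluating them takes $\CalO([\log m_l]^d)$ operations.
\end{theorem}

Since $d\le 2d-1$, these statements contain Theorems 1 and 2 of \citet{DTS21}. Appendices~\ref{app:grid} and~\ref{app:column} construct the columns of $R_l^{-1}$, and Appendices~\ref{app:thm1} and~\ref{app:thm2} deduce the theorems. The column of $\Bu$ turns out to be $\pm\Bc/(\Bc^TK\Bc)^{1/2}$, where $\Bc$ is a product of $d$ stencils with at most three points each. Two examples illustrate this.

\begin{example}\label{ex:bridge}
For the Brownian bridge, $I_j=(0,1)$, $p_j(x)=x$ and $q_j(x)=1-x$. Put $h_j=2^{-\lambda(u_j)}$. The $j$th stencil has weights $-1,2,-1$ at $u_j-h_j,\,u_j,\,u_j+h_j$, with the points $0$ and $1$ left out. Then $\Bc^TK\Bc=\prod_j2h_j$, and
\[
\phi_{\Bu}(\Bx)=\prod_{j=1}^d\frac{\max\{0,\,h_j-|x_j-u_j|\}}{\sqrt{2h_j}}.
\]
If no coordinate of $\Bx$ is dyadic, exactly one feature per level vector is non-zero. So the binomial bound in Theorem~\ref{thm:features} is attained.
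\end{example}

\begin{example}
Take $d=2$, $p_j(x)=e^x$, $q_j(x)=e^{-x}$ and $\Bu=(\frac12,\frac14)$. The vector $\Bc$ has the entry $1$ at $\Bu$ and the entry $-e^{-1/4}$ at $(\frac12,\frac12)$, so $\Bc^TK\Bc=1-e^{-1/2}$. The two non-zero entries of the column are approximately $1.5942$ and $-1.2416$. They match the values found numerically in Example~1 of \citet{DTS21}.
\end{example}

\subsection{Comparison with Earlier Arguments}

Our proof shares with that of \citet{DTS21} the three-point cancellation and elementary facts about dyadic points. It omits the following parts of their supplementary material:
\begin{enumerate}
\item the RKHS orthonormality theorem, with its cases of nested and disjoint supports;
\item the Cholesky factors in one dimension and on full grids;
\item the combination formula of \citet{Plumlee14};
\item the theorem matching sparse grid features with full grid features, and the lemma of \citet{DingZhang20} on which it rests;
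\item the binomial sums over full grids and the asymptotic formula for $m_l$.
\end{enumerate}
Lemma~\ref{lem:column} replaces the first four items. The fifth disappears because each column is produced only once.

Another proof could be assembled from the works in Section~\ref{sec:literature}. One would construct a one-dimensional basis, show that it gives the Cholesky factor, take Kronecker products, and apply the restriction theorem of \citet{HP21}. This avoids the combination formula, but it still needs a one-dimensional theorem and a transfer to the sparse grid. Lemma~\ref{lem:column} treats every dimension in one step, and it never uses the values of the stencil weights.

\section{Conclusions and Discussion}\label{sec:conclusion}

Both sparsity properties of the hierarchical expansion come from one fact. Each grid point has a small combination of kernel functions that involves no later point and vanishes at every earlier point. In probabilistic terms, the conditional law of $\CalG(\Bu)$ given all earlier grid values depends on at most $3^d-1$ of them.

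The argument uses little about the design. Lemma~\ref{lem:column} holds, with the same proof, for any finite subset of $D^d$ that is sorted by total level and contains the stencil of each of its points. This covers anisotropic grids and locally refined grids with that closure property. The approximation error of the expansion, which \citet{DTS21} discuss in their supplementary material, is a separate question that we have not considered.

\appendix
\bigskip
\begin{center}
\LARGE\textbf{Appendix}
\end{center}

\section{Stencils and Boxes on the Sparse Grid}\label{app:grid}

For $u\in D$, put $u^\pm=u\pm2^{-\lambda(u)}$. The \emph{stencil} of $u$ is
\[
S(u)=\{u^-,u,u^+\}\cap(0,1).
\]
The \emph{box} $B(u)$ is the open interval $(u^-,u^+)$, with an endpoint $0$ replaced by $-\infty$ and an endpoint $1$ replaced by $+\infty$. For $\Bu\in D^d$, put $S(\Bu)=\prod_jS(u_j)$ and $B(\Bu)=\prod_jB(u_j)$.

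\begin{lemma}\label{lem:grid}
Let $\Bu\in\SG$.
\begin{enumerate}
\item[(a)] Every point of $S(\Bu)\setminus\{\Bu\}$ belongs to $\SG$ and comes before $\Bu$.
\item[(b)] Every point of $\SG\setminus\{\Bu\}$ that lies in $B(\Bu)$ comes after $\Bu$.
\item[(c)] Distinct points with the same level vector have disjoint boxes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u\in D$ have level $\ell$. Then $u^-$ and $u^+$ are consecutive multiples of $2^{1-\ell}$, and $u$ is the only multiple of $2^{-\ell}$ strictly between them. So the other points of $S(u)$ have level less than $\ell$, and the other points of $D\cap B(u)$ have level greater than $\ell$. Adding the levels of the coordinates gives (a) and (b). The intervals $B(u)$ with $\lambda(u)=\ell$ are the distinct components of $\Real\setminus\{v\in D:\lambda(v)<\ell\}$, which gives (c).
\end{proof}

\section{Computing a Column of $R_l^{-1}$}\label{app:column}

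\begin{lemma}\label{lem:local}
For each $j$ and each $u\in D$, one can compute in $\CalO(1)$ operations a non-zero vector $(c_{j,u}(v))_{v\in S(u)}$ such that
\[
\sum_{v\in S(u)}c_{j,u}(v)\,k_j(x,v)=0\qquad\text{for all }x\in I_j\setminus B(u).
\]
\end{lemma}

\begin{proof}
Impose the conditions
\[
\sum_{v\in S(u)}c_{j,u}(v)q_j(v)=0\quad\text{if }u^->0,
\qquad\quad
\sum_{v\in S(u)}c_{j,u}(v)p_j(v)=0\quad\text{if }u^+<1.
\]
These are $|S(u)|-1$ homogeneous equations in $|S(u)|\le3$ unknowns, so elimination gives a non-zero solution. If $x\notin B(u)$, then either $u^->0$ and $x\le u^-$, or $u^+<1$ and $x\ge u^+$. By \eqref{eq:kernel}, the sum in the lemma is then $p_j(x)$ times the first sum above, or $q_j(x)$ times the second, respectively.
\end{proof}

Let $\Be_{\Bu}$ denote the coordinate vector of the point $\Bu\in\SG$.

\begin{lemma}\label{lem:column}
Fix $\Bu\in\SG$. Define $\Bc\in\Real^{m_l}$ by $\Bc(\Bv)=\prod_jc_{j,u_j}(v_j)$ for $\Bv\in S(\Bu)$, and $\Bc(\Bv)=0$ otherwise. Then
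\begin{equation}\label{eq:column}
R_l^{-1}\Be_{\Bu}=\frac{\operatorname{sign}\Bc(\Bu)}{\sqrt{\Bc^TK\Bc}}\;\Bc,
\end{equation}
and $\phi_{\Bu}$ vanishes outside $B(\Bu)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:grid}(a), the whole stencil $S(\Bu)$ lies in the grid. Hence $\Bc\ne0$, and Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:vanish}
k(\Bx,\SG)\,\Bc=\prod_{j=1}^d\ \sum_{v\in S(u_j)}c_{j,u_j}(v)\,k_j(x_j,v)=0
\qquad\text{for }\Bx\in I\setminus B(\Bu).
\end{equation}
The entries of $\Bc$ after $\Bu$ are zero, by Lemma~\ref{lem:grid}(a). The entries of $K\Bc$ before $\Bu$ are zero, by \eqref{eq:vanish} and Lemma~\ref{lem:grid}(b). Now consider
\[
R_l\Bc=R_l^{-T}K\Bc.
\]
The left side vanishes after $\Bu$, because $R_l$ is upper triangular. The right side vanishes before $\Bu$, because $R_l^{-T}$ is lower triangular. Therefore $R_l\Bc=\gamma\Be_{\Bu}$ for a scalar $\gamma$.

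Taking squared norms gives $\gamma^2=\Bc^TK\Bc>0$, so $R_l^{-1}\Be_{\Bu}=\Bc/\gamma$. The diagonal of $R_l^{-1}$ is positive, so $\Bc(\Bu)$ is non-zero and has the sign of $\gamma$. This proves \eqref{eq:column}. Finally, $\phi_{\Bu}(\Bx)=k(\Bx,\SG)\Bc/\gamma$ vanishes outside $B(\Bu)$ by \eqref{eq:vanish}.
\end{proof}

\section{Proof of Theorem~\ref{thm:factor}}\label{app:thm1}

\begin{proof}
By \eqref{eq:column}, the column of $\Bu$ is supported on $S(\Bu)$, which has at most $3^d$ points. To compute it, solve the $d$ systems of Lemma~\ref{lem:local}, form $\Bc$ on $S(\Bu)$, and normalize as in \eqref{eq:column}. The normalization reads $K$ only on $S(\Bu)\times S(\Bu)$. Each of the $m_l$ columns thus costs $\CalO(1)$ operations.
\end{proof}

Here entries are labeled by grid points, as in the algorithms of \citet{DTS21}. Integer labels can be had at the same cost. Tabulate the pair $(\ell,i)$ for each of the $2^l-1\le m_l$ possible coordinates $i2^{-\ell}$. Then, in one pass through the grid, store the position of each point in an array belonging to its level vector, at the address $((i_j-1)/2)_{j=1}^d$. These arrays have total size $m_l$, and each lookup costs $\CalO(1)$.

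\section{Proof of Theorem~\ref{thm:features}}\label{app:thm2}

\begin{proof}
By Lemma~\ref{lem:column}, $\phi_{\Bu}(\Bx)\ne0$ requires $\Bx\in B(\Bu)$. By Lemma~\ref{lem:grid}(c), this holds for at most one $\Bu$ per level vector. The level vectors are the $d$-tuples of positive integers with sum at most $l+d-1$. There are $\binom{l+d-1}{d}$ of them, and this number is at most $l^d$ because no entry exceeds $l$. The grid contains the $2^l-1$ points $(u,\frac12,\dots,\frac12)$ with $\lambda(u)\le l$, so $l\le\log_2(m_l+1)$. This proves the bound.

For the cost, bisection finds the intervals $B(u)$ of levels $1,\dots,l$ that contain $x_j$ in $\CalO(l)$ operations per coordinate. This identifies the candidate $\Bu$, if any, for each level vector. For each candidate, \eqref{eq:column} gives $\phi_{\Bu}(\Bx)$ as a sum of at most $3^d$ terms in $\CalO(1)$ operations. The total is $\CalO(l^d)=\CalO([\log m_l]^d)$.
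\end{proof}

\end{document}
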